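# AVERAGE-CASE LOWER BOUNDS FOR THE CHU–SU–DU CONJUGATE GRADIENT METHOD WITH SLIGHTLY OVERSHOOTING LINE SEARCHES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conjugate gradient method of Chu, Su and Du uses a negative parameter after a step that overshoots the line minimum. We prove lower bounds for it near any nondegenerate minimizer of any $C^3$ function whose Hessian there has condition number $\kappa>1$. Suppose that the steps overshoot with prescribed relative slopes $0<s_k\le\eta k^{-a}$, where $a>1$ and $\eta$ is small. From a uniformly random starting point near the minimizer, the expected number of iterations needed to reach error $\varepsilon$ is then at least $\varepsilon^{-(\kappa-1)/2+o(1)}$. For $s_k=\eta k^{-a}$ with $0\le a<1$, it is polylogarithmic. We also show that the slowest rate of convergence to each such minimizer under Wolfe steps is exactly $k^{-1/(\kappa-1)}$, and that halving the error of a quadratic in two variables can take a number of iterations exponential in $\kappa$. The steps in the lower bounds satisfy the original line search conditions when the Armijo constant is less than $1/2$.

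AMS Mathematics Subject Classification: 65K05, 90C30, 90C60.
Key words and phrases: Nonlinear conjugate gradient method, line search, lower bound, average-case complexity.

## 1. Introduction

This paper concerns the problem

$$\min_{x\in R^n} f(x), \tag{1.1}$$

where $f$ is smooth and has gradient $g$. With $g_k=g(x_k)$, a nonlinear conjugate gradient method has the form

$$x_{k+1}=x_k+\alpha_kd_k, \tag{1.2}$$

$$d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge2). \tag{1.3}$$

A classical choice is $\beta_k^{FR}=\|g_k\|^2/\|g_{k-1}\|^2$ [1]. Convergence theory also admits negative parameters. Gilbert and Nocedal [2] allow $|\beta_k|\le\beta_k^{FR}$, and Dai and Yuan [3, 4] allow certain negative multiples of their own parameter. Chu, Su and Du [5] use only nonpositive values. For a constant $u\in(0,1)$, they take

$$\beta_k=\begin{cases}\dfrac{-\|g_k\|^2}{|g_{k-1}^Td_{k-1}|+u^{-1}|g_k^Td_{k-1}|},&\|g_k\|^2<|g_k^Td_k|,\\[2mm]0,&\text{otherwise.}\end{cases} \tag{1.4}$$

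We call $s_k=g_{k+1}^Td_k/|g_k^Td_k|$ the *line search error*, and we say that the step *overshoots* if $s_k>0$. On a quadratic, $\alpha_k$ is $1+s_k$ times the exact step. The Wolfe-type line search of [5] reads

$$f(x_{k+1})-f(x_k)\le\max\{\delta\alpha_kg_k^Td_k,\,-\gamma\alpha_k^2\|d_k\|^2\}, \tag{1.5}$$

$$g_{k+1}^Td_k\ge\max\{\sigma g_k^Td_k,\,-2\sigma\alpha_k\|d_k\|^2\}, \tag{1.6}$$

and the general Wolfe line search reads

$$f(x_{k+1})-f(x_k)\le\delta\alpha_kg_k^Td_k,\qquad-\sigma_1\le s_k\le\sigma_2. \tag{1.7}$$

All the constants lie in $(0,1)$. For a bounded level set and a Lipschitz gradient, [5] obtains sufficient descent and $\liminf\|g_k\|=0$, but no rate.

Slow behavior of conjugate gradient methods has been studied mainly for the classical parameters. Powell [6] showed that, on a convex quadratic with an arbitrary first descent direction, the classical method either terminates or converges only linearly. In [7] he explained why the Fletcher–Reeves method can persist with poor directions. Das Gupta, Freund, Sun and Taylor [8] gave nonasymptotic upper bounds under exact line searches. They also computed strongly convex examples on which a few iterations do no better than steepest descent. We know of no published result in which a globally convergent conjugate gradient method needs a power of $1/\varepsilon$ iterations on average near an essentially arbitrary nondegenerate minimizer.

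We prove such a result for (1.4). Let $f$ be any function that is $C^3$ near a nondegenerate minimizer with condition number $\kappa>1$. Let $\delta<1/2$, and choose $x_1$ uniformly in a small ball about the minimizer. For small $\eta>0$, the expected number of iterations needed to reach error $\varepsilon$ behaves as follows.

| Line search errors | Expected number of iterations |
|---|---|
| $s_k=0$ | $O(\log(1/\varepsilon))$ |
| $s_k=\eta k^{-a}$, $0\le a<1$ | $O(\log^{1/(1-a)}(1/\varepsilon))$ |
| $s_k=\eta k^{-a}$, $a>1$ | between $\varepsilon^{-(\kappa-1)/2+o(1)}$ and $O(\varepsilon^{-(\kappa-1)})$ |

Thus a more accurate line search can make the method much slower. In particular, the convergence theorem of [5] cannot be improved to linear convergence for any one of these functions.

Section 2 states the method and proves the lower bounds for a general function. Section 3 contains the upper bounds, an example with constants independent of $\kappa$, and some discussions.

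## 2. Method 2.1 and its lower bound analysis

The test in (1.4) involves $d_k$ itself. We apply it to the trial direction given by the first line of (1.4). Applied to $-g_k$, it would always fail, and the method would be steepest descent.

**Method 2.1**

Step 1. Take $x_1\in R^n$ and $u\in(0,1)$. Put $d_1=-g_1$ and $k=1$.

Step 2. Stop if $g_k=0$. Otherwise obtain $\alpha_k$ from the line search and $x_{k+1}$ from (1.2).

Step 3. Form $d_{k+1}$ from (1.3) and the first line of (1.4). Keep it if $\|g_{k+1}\|^2<|g_{k+1}^Td_{k+1}|$, and replace it by $-g_{k+1}$ otherwise.

Step 4. Increase $k$ by one and return to Step 2.

The trial direction satisfies

$$g_{k+1}^Td_{k+1}=-\|g_{k+1}\|^2\Big(1+\frac{s_k}{1+|s_k|/u}\Big),$$

so it is kept exactly when $s_k>0$. Put $p_k=d_k/|g_k^Td_k|$ and $\bar\alpha_k=\alpha_k|g_k^Td_k|$. Then $g_k^Tp_k=-1$, $g_{k+1}^Tp_k=s_k$, and

$$p_{k+1}=-\theta_kp_k-(1-s_k\theta_k)\frac{g_{k+1}}{\|g_{k+1}\|^2},\qquad
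\theta_k=\begin{cases}(1+s_k+s_k/u)^{-1},&s_k>0,\\0,&s_k\le0.\end{cases} \tag{2.1}$$

**Assumption 2.2**

(i) The function $f$ is $C^3$ near a point $x^*$ with $g(x^*)=0$.

(ii) The smallest and largest eigenvalues $\mu$ and $L$ of $A=\nabla^2f(x^*)$ satisfy $0<\mu<L$.

We take $x^*=0$ and write

$$\kappa=L/\mu,\qquad\rho=1-1/\kappa,\qquad\Delta_k=f(x_k)-f(x^*).$$

If the method stops at $x^*$, all later $\Delta_k$ are zero. The letters $c$ and $C$ denote positive constants that may change from line to line. Throughout this section, Assumption 2.2 holds and $\delta<1/2$.

**Lemma 2.3.** *There are a neighborhood $\mathcal N$ of $x^*$ and $\eta_0>0$ with the following property. If $x_k\in\mathcal N$, $d_k$ is a descent direction and $|s|\le\eta_0$, then there is a smallest positive step with $s_k=s$. It satisfies (1.5)–(1.7), it gives $x_{k+1}\in\mathcal N$, and*

$$g_{k+1}=g_k+(1+s_k)\frac{H_kp_k}{p_k^TH_kp_k},\qquad H_k=A+O(\|g_k\|). \tag{2.2}$$

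*Proof.* For a small $\epsilon>0$, take a ball about $x^*$ on which $(1-\epsilon)A\preceq\nabla^2f\preceq(1+\epsilon)A$. Let $\mathcal N$ be a sublevel set of $f$ in this ball that stays away from its boundary. Put $\phi(\alpha)=f(x_k+\alpha p_k)-f(x_k)$ and $\Lambda=p_k^TAp_k$.

As long as the segment is in the ball and $\phi'\le s$, we have $\alpha\le(1+s)/((1-\epsilon)\Lambda)$. Hence

$$\phi(\alpha)\le-\alpha+\tfrac12(1+\epsilon)\Lambda\alpha^2\le-\delta\alpha$$

if $\epsilon$ and $\eta_0$ are small. So $\phi'$ reaches $s$ before the segment leaves $\mathcal N$, and the decrease conditions hold.

We also have $\bar\alpha_k\|p_k\|^2\ge(1+s)/((1+\epsilon)L)$. Condition (1.6) is $s\ge\max\{-\sigma,-2\sigma\bar\alpha_k\|p_k\|^2\}$, so it holds for small $\eta_0$, as does (1.7). Finally, (2.2) holds with $H_k$ the average of the Hessian over the segment. □

A run with given errors will always use these steps. Along it, $\Delta_k$ decreases and is comparable to $\|g_k\|^2$. When the errors are fixed, the implicit function theorem shows that $(x_k,p_k)$ is a $C^1$ function of $x_1$, as long as the gradients do not vanish.

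We call (2.1), (2.2) with $H_k=A$, $s_k=0$ and $\theta_k=1$ the *limiting iteration*. Both formulas are invariant under $(g,p)\mapsto(cg,p/c)$. Therefore, over a fixed number of steps with nonzero gradients, a run with small $\|g_1\|$ and small positive errors is close, after scaling, to the limiting iteration.

We first study the limiting iteration in the plane spanned by unit eigenvectors $v_L$ and $v_\mu$ for $L$ and $\mu$. In this basis, let $g_1=B_1(t_1,1)$ with $B_1,t_1>0$. Define

$$F(t)=\frac t{1+t^2}-\frac t{\kappa+t^2}=\frac{\rho t}{(1+t^2)(1+t^2/\kappa)},$$

$$R_1=\frac{t_1}{1+t_1^2},\qquad t_{k+1}=\frac1{R_k}-t_k,\qquad R_{k+1}=R_k+F(t_{k+1}). \tag{2.3}$$

As long as $R_k>0$ and $t_kt_{k+1}<\kappa$, the limiting iteration is

$$g_k=B_k\big((-1)^{k-1}t_k,\,1\big),\quad p_k=\frac{R_k}{B_k}\big((-1)^k,\,-t_{k+1}\big),\quad B_{k+1}=B_k\frac{\kappa-t_kt_{k+1}}{\kappa+t_{k+1}^2}. \tag{2.4}$$

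Indeed, these vectors satisfy $g_k^Tp_k=-1$ and $g_{k+1}^Tp_k=0$, and $g_{k+1}-g_k$ is parallel to $Ap_k$. This gives (2.2). The first component of (2.1) is $R_{k+1}=R_kB_{k+1}/B_k+t_{k+1}/(1+t_{k+1}^2)$, which agrees with (2.3). The second component then follows from $g_{k+1}^Tp_{k+1}=-1$.

For $k\ge2$, put $Y_k=R_kR_{k-1}$. From (2.3), we get $t_2=1/t_1$ and

$$t_{k+1}-t_{k-1}=-\frac{F(t_k)}{Y_k},\qquad Y_{k+1}-Y_k=R_k\big(F(t_k)+F(t_{k+1})\big). \tag{2.5}$$

While the terms $t_k$ are positive, $R_k$ increases, and both the odd and the even terms decrease. In that range we therefore have $t_kt_{k+1}\le1$, and also

$$Y_{k+1}-Y_k\ge\rho\,(1+R_k^{-2})^{-2}. \tag{2.6}$$

Part (i) of the next lemma uses a shooting argument of the kind used for positive solutions of discrete Painlevé equations; see [9].

**Lemma 2.4.** (i) *The set $\mathcal P$ of values $t_1>0$ for which all $t_k$ are positive is nonempty. For $\kappa\ge2$, it lies in a compact subset of $(0,\infty)$ that does not depend on $\kappa$.*

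(ii) *Let $b>0$ be sufficiently small and $\bar R\ge1/b$. There are an odd $K\ge3$ and an interval $I=[t^-,t^+]\subset(0,\infty)$ such that $t_1,\dots,t_{K+1}>0$ and $R_K>\bar R$ for all $t_1\in I$. For $t_1=t^\pm$, there is a first odd index $k^\pm>K$ with $|t_{k^\pm}|>b$. This term has sign $\pm$, and*

$$R_j>\bar R,\qquad|t_j|,|t_{j+1}|\le4b\qquad(K\le j\le k^\pm). \tag{2.7}$$

*Proof.* Let $J$ be the first index with $t_J\le0$. Let $\mathcal O$ and $\mathcal E$ be the sets of $t_1>0$ for which $J$ is finite and odd or even, respectively. Both sets are open. This is clear when $t_J<0$. If $t_J=0$, then (2.5) gives $t_{J+1}=t_{J-1}>0$ and $t_{J+2}<0$, so for nearby $t_1$ the first index is $J$ or $J+2$.

Suppose that $t_i=\epsilon$ is small, where $i=1$ or $2$. While the terms are positive, those with the parity of $i$ are at most $\epsilon$, and the others are at most $1/\epsilon$. We have $R_1\le\epsilon$ and $F(t)\le\min\{t,1/t\}$ for $t>0$. Up to any fixed index, if $\epsilon$ is small enough, induction in (2.3) gives $R_k\le3^k\epsilon$, and

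$$t_k\ge\frac1{2R_{k-1}}\ge1\qquad(k\ge2,\ k\not\equiv i\ \mathrm{mod}\ 2).$$

For such $k$, if $t_{k+1}$ is still positive, then

$$t_{k-1}-t_{k+1}\ge t_k^2F(t_k)\ge\frac{\kappa-1}{2(\kappa+1)t_k}\ge\frac{(\kappa-1)\epsilon}{2(\kappa+1)}.$$

Hence $J\le4(\kappa+1)/(\kappa-1)+4$, and $J$ has the parity of $i$. So $\mathcal O$ contains all small $t_1$ and $\mathcal E$ contains all large $t_1$, with thresholds that are uniform for $\kappa\ge2$. Since $(0,\infty)$ is connected, (i) follows.

Put $t'=\sup\mathcal O$ and $t''=\inf\{t\in\mathcal E:t>t'\}$. Then $[t',t'']\subset\mathcal P$. By (2.6), there is an odd $K\ge3$ with $R_K>\bar R$ on $[t',t'']$. This inequality and $t_1,\dots,t_{K+1}>0$ persist on a slightly larger interval $I$, whose endpoints we choose with $t^-\in\mathcal O$ and $t^+\in\mathcal E$.

We take $b<1/4$ so small that $0<F'<1$ on $[-4b,4b]$. Consider an endpoint, and allow $k^\pm=\infty$ for the moment. We have $R_{K+1}>R_K>\bar R$ and $0<t_K<b$. Then (2.7) follows by induction from $|t_{j+1}|\le|t_j|+1/R_j$ and

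$$R_{j+1}-R_{j-1}=F(t_j)-F(-t_{j+1})\in(0,1/R_j).$$

The last relation also gives $Y_{j+1}-Y_j<1$.

By (2.5), between the indices $J$ and $k^\pm$, the terms with the parity of $J$ are nonpositive and the others are at least $t_{J-1}>0$. If $k^\pm=\infty$, then $Y_j=O(j)$, and (2.5) drives the former terms to $-\infty$. This contradicts (2.7), so $k^\pm$ is finite. The odd terms with index in $[K,J)$ lie in $(0,t_K]$, so $k^\pm\ge J$. The sign of $t_{k^\pm}$ is now determined by the parity of $J$. □

We return to a general $f$ in $n$ variables. If $p_k$ is not parallel to $g_k$, write

$$g_k=Ge,\qquad p_k=\frac{w-he}{Gh},$$

where $G,h>0$ and $e,w$ are orthonormal. Thus $h$ is the cotangent of the angle between $d_k$ and $-g_k$. Put

$$r=e^TAe,\qquad\lambda=w^TAw,\qquad m=e^TAw,\qquad\tau=h^2/\lambda,$$

$$S=(r-\mu)+(L-\lambda),\qquad E=G+h+(s_k+s_{k+1})/h^2.$$

We attach the index $k$ to these quantities when necessary. A prime on them denotes the index $k+2$.

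**Lemma 2.5.** *If $s_k,s_{k+1}>0$ and $E$ is sufficiently small, then $g_{k+1}\ne0$, the coordinates at index $k+2$ are defined, and*

$$\begin{aligned}
\log G'&=\log G-\tau\,(r-2m^2/\lambda+\mathbf o),\\
\log h'&=\log h-\tau\,(\lambda-r+2m^2/\lambda+\mathbf o),\\
e'&=e+\tau\,\big(re-Ae+(2m/\lambda)(Aw-me)+\mathbf o\big),\\
w'&=w+\tau\,(Aw-\lambda w-2me+\mathbf o).
\end{aligned} \tag{2.8}$$

*Each remainder $\mathbf o$ is $O(E)$. Its derivative with respect to $(\log G,\log h,e,w)$, at fixed errors, tends to zero uniformly as $E\to0$.*

*Proof.* Let $\zeta=(G,h,s_k/h^2,s_{k+1}/h^2)$. We write $X\simeq X_0$ if $X$ extends to a $C^1$ function of $(\zeta,e,w)$, for $\zeta$ near $0$ and all orthonormal pairs $(e,w)$, with value $X_0$ at $\zeta=0$. Let $\mathbf o$ denote any quantity with $\mathbf o\simeq0$. Such a quantity has the two stated properties, because the orthonormal pairs form a compact manifold. Note that $\theta_k$ and $\theta_{k+1}$ are $1+h^2\mathbf o$, while $s_k$ and $s_{k+1}$ are $h^2\mathbf o$.

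Put $q_j=Gh\,p_{k+j}$ and $x_{k+j+1}=x_{k+j}+Gh\,\ell_jq_j$. Let $H_{ij}$ be the average Hessian between $x_{k+i}$ and $x_{k+j}$, which is a $C^1$ function of these two points. Write $Q(y)=y/\|y\|^2$.

We have $x_k\simeq0$ and $q_0=w-he$. The first step solves $\ell_0q_0^TH_{01}q_0=1+s_k$, so the implicit function theorem gives $\ell_0\simeq1/\lambda$. Hence $g_{k+1}=G(e+hy_1)$ with $y_1\simeq Aw/\lambda$. By (2.1),

$$q_1=-q_0-hQ(e+hy_1)+h^2\mathbf o=-q_0-h\bar e,\qquad\bar e\simeq e. \tag{2.9}$$

In the same way, $\ell_1\simeq1/\lambda$ and $g_{k+2}=G(e+hy_1+hy_2)$ with $y_2\simeq-Aw/\lambda$. The derivative of $Q$ at $e$ is $y\mapsto y-2(e^Ty)e$. Therefore

$$q_2=q_0+h\big[Q(e+hy_1)-Q(e+hy_1+hy_2)\big]+h^2\mathbf o=q_0+h^2\Psi,\qquad\Psi\simeq\frac{Aw-2me}\lambda.$$

The two steps cancel to first order, so we need a further equation for their sum. With $\ell=(\ell_0-\ell_1)/h$, we have

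$$g_{k+2}-g_k=Gh^2\Phi,\qquad\Phi=H_{02}(\ell q_0-\ell_1\bar e).$$

Multiplying by $p_{k+1}^T$ and using (2.9), we get

$$h\,q_1^T\Phi=s_{k+1}-\frac{q_1^Te}h=Q(e+hy_1)^Te-1+h\,\mathbf o=-h\big(Q(e+hy_1)^Ty_1+\mathbf o\big).$$

Thus $q_1^T\Phi\simeq-m/\lambda$. This is a linear equation for $\ell$, in which $q_1^TH_{02}q_0\simeq-\lambda$ and $-\ell_1q_1^TH_{02}\bar e\simeq m/\lambda$. It gives

$$\ell\simeq\frac{2m}{\lambda^2},\qquad\Phi\simeq\frac{2m}{\lambda^2}Aw-\frac{Ae}\lambda.$$

Finally,

$$\frac{G'}Ge'=e+h^2\Phi,\qquad\frac{Gh}{G'h'}w'=q_2+h\frac G{G'}e'=w+h^2(\Psi+\mathbf o).$$

Taking norms and normalizing, we obtain (2.8). □

We now join the two preceding lemmas by a connectedness argument in the spirit of Ważewski [10].

**Lemma 2.6.** *Fix $v_L$ and $v_\mu$. There are a compact interval $I\subset(0,\infty)$ and $\eta\in(0,\eta_0]$ with the following property. Let $a>1$, and fix errors $0<s_k\le\eta k^{-a}$. Let $x(t)$, $t\in I$, be a continuous curve in $\mathcal N$ such that*

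$$0<\|g(x(t))\|\le\eta,\qquad\left\|\frac{g(x(t))}{\|g(x(t))\|}-\frac{tv_L+v_\mu}{\sqrt{1+t^2}}\right\|\le\eta. \tag{2.10}$$

*Then, for some interior point $t$ of $I$, the run from $x_1=x(t)$ satisfies*

$$0<\lim_{k\to\infty}k^{1/(\kappa-1)}\Delta_k<\infty. \tag{2.11}$$

*Along the odd indices, this run has $S_k\to0$, $E_k\to0$ and $kh_k^2\to1/\rho$.*

*Proof. Choice of constants.* Since $m=w^T(Ae-\mu e)$, we have $m^2=O(S)$. Let $c_1$ be the smallest gap between distinct eigenvalues of $A$. Expansion in eigenvectors gives

$$\|Ae\|^2-r^2\ge(c_1-S)(r-\mu),\qquad\|Aw\|^2-\lambda^2\ge(c_1-S)(L-\lambda).$$

For $S\le c_1/2$ and small $E$, it follows from (2.8) that

$$\begin{aligned}
m'&=m+\tau\,(\Gamma m+O(E)),\\
S'&\le(1-c_1\tau)S+C_1\tau\,(|m|+E),\\
(h')^{-2}&=h^{-2}+2\rho+O(S+E),\\
\log G'&=\log G-\tau\,(\mu+O(S+E)),
\end{aligned} \tag{2.12}$$

where $\Gamma=2(\|Aw\|^2-m^2)/\lambda-\lambda-r=L-\mu+O(S)$.

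Choose $S_0$ small, then $m_0$ small with $2C_1m_0\le c_1S_0$, and then $E_0\le m_0$ small. We can arrange that, whenever $S\le S_0$, $|m|<m_0$ and $E\le E_0$:

- $S'\le S_0$ and $\Gamma\ge(L-\mu)/2$;
- $(h')^{-2}-h^{-2}\in[\rho,3]$ and $\log(G'/G)\le-\mu\tau/2$;
- if $|m|>m_0/2$, then $m'$ has the same sign as $m$ and $|m'|>|m|$.

Define a small $b$ by $(L-\mu)b/(1+b^2)=3m_0/4$. We take $m_0$ small enough for Lemma 2.4 to apply to $b$. On the planar orbits of that lemma, at odd indices $k\ge K$, formula (2.4) gives

$$e_k=\frac{(t_k,1)}{\sqrt{1+t_k^2}},\qquad w_k=\frac{(-1,t_k)}{\sqrt{1+t_k^2}},\qquad m_k=-\frac{(L-\mu)t_k}{1+t_k^2},\qquad h_k=\frac{t_k+t_{k+1}}{1-t_kt_{k+1}}.$$

Choose $\bar R$ so large that these orbits have $S_K<S_0$ and $h_K<E_0/3$. This fixes $K$ and $I$.

For small $\eta$, the true runs from $x(t)$ satisfy the same two inequalities. Moreover, $h_K$ is bounded below on them, uniformly in $t$ and in small $\eta$. We decrease $\eta$ so that $G_k\le E_0/3$ for all $k$ and $2\eta(h_K^{-2}+2)\le E_0/3$.

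Suppose that $|m_j|<m_0$ for all odd $j\in[K,k)$, where $k$ is odd. Induction then gives

$$h_j\le h_K,\qquad h_j^{-2}\le h_K^{-2}+2j,\qquad S_j\le S_0,\qquad E_j\le E_0$$

for all odd $j\in[K,k]$. Here we used $s_j+s_{j+1}\le2\eta/j$.

*Choice of $t$.* Let $U_\pm$ be the set of $t\in I$ for which there is an odd $k\ge K$ such that $\pm m_k>m_0/2$ and $|m_j|<m_0$ for all odd $j\in[K,k)$. These sets are open in $I$. They are disjoint by the third property above.

The planar orbit with $t_1=t^\pm$ has $|m_j|\le3m_0/4$ for odd $j\in[K,k^\pm)$, and $\mp m_{k^\pm}>3m_0/4$. Hence $t^\pm\in U_\mp$ when $\eta$ is small. Since $I$ is connected, some interior point $t$ belongs to neither set. Its run has $|m_k|\le m_0/2$ for all odd $k\ge K$.

*The rate.* On this run, $h_k^2$ and $\tau_k$ are comparable to $1/k$ for odd $k\ge K$. Therefore $G_k=O(k^{-c})$, and $E_k=O(k^{-c})$ because $a>1$.

Put $\bar E_k=\sup\{E_j:j\ge k,\ j\text{ odd}\}$. If $|m_k|>C\bar E_k$ for a sufficiently large constant $C$, then (2.12) gives $|m_{j+2}|\ge(1+c\tau_j)|m_j|$ for all odd $j\ge k$. This is impossible, since $\sum\tau_j=\infty$. So $m_k=O(k^{-c})$.

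The second line of (2.12) now reads $S_{k+2}\le(1-c/k)S_k+Ck^{-1-c}$ for some $c>0$. By induction, $S_k=O(k^{-c/4})$. Thus $S_k+E_k=O(k^{-\nu})$ for some $\nu\in(0,1)$. The last two lines of (2.12) give

$$h_k^{-2}=\rho k+O(k^{1-\nu}),\qquad\log\frac{G_{k+2}}{G_k}=-\frac1{(\kappa-1)k}+O(k^{-1-\nu}).$$

Summing over odd $k$, we find that $k^{1/(\kappa-1)}G_k^2$ has a positive finite limit. Since $S_k\to0$, we have $\Delta_k\sim G_k^2/(2\mu)$ for odd $k$. The monotonicity of $\Delta_k$ then gives (2.11). □

**Theorem 2.7.** *Suppose that Assumption 2.2 holds and $\delta<1/2$. There is $\eta>0$ with the following property. Fix errors $0<s_k\le\eta k^{-a}$, where $a>1$, and let $x_1$ be uniformly distributed in a ball in $\mathcal N$ centered at $x^*$. Then, for every $\iota>0$, there is $c>0$ such that Method 2.1 satisfies*

$$\Pr\big(\Delta_k\ge c\,k^{-1/(\kappa-1)}\big)\ge c\,k^{-1/2-\iota}\qquad\text{for all }k\ge1. \tag{2.13}$$

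*Consequently, $N(\varepsilon)=\min\{k:\Delta_k\le\varepsilon\}$ satisfies*

$$\mathbb E\,N(\varepsilon)\ge\varepsilon^{-(\kappa-1)/2+o(1)}\qquad(\varepsilon\to0).$$

*Proof.* We show that neighboring runs separate from a run of Lemma 2.6 only at a polynomial rate. We use the coordinates

$$Z=\big((\kappa-1)\log G,\ \log h,\ e,\ w\big),$$

with the Riemannian metric induced by the Euclidean norm. By Lemma 2.5, the derivative of $Z\mapsto Z'$ sends a tangent vector $\dot Z=(z_1,z_2,\dot e,\dot w)$ to

$$\dot Z+\tau\big(\mathcal L\dot Z+o(1)\|\dot Z\|\big)\qquad(E\to0),$$

where the linear map $\mathcal L$ depends continuously on $(e,w)$ alone.

We compute $\mathcal L$ at $S=0$, where $Ae=\mu e$ and $Aw=Lw$. Put $\chi=w^T\dot e=-e^T\dot w$. Then $\dot r=\dot\lambda=0$, $\dot m=(L-\mu)\chi$ and $\dot\tau=2\tau z_2$. Hence

$$\mathcal L\dot Z=\Big(-2(L-\mu)z_2,\ \ -2(L-\mu)z_2,\ \ \mu\dot e-A\dot e+2(L-\mu)\chi w,\ \ A\dot w-L\dot w-2(L-\mu)\chi e\Big).$$

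Both $\dot e^T(A\dot e-\mu\dot e)$ and $\dot w^T(L\dot w-A\dot w)$ are at least $(L-\mu)\chi^2$. Also, $2\chi^2\le\|\dot e\|^2+\|\dot w\|^2$. Therefore

$$\dot Z^T\mathcal L\dot Z\le(L-\mu)(-2z_1z_2-2z_2^2+2\chi^2)\le(L-\mu)\|\dot Z\|^2.$$

By compactness, the derivative of $Z\mapsto Z'$ has norm at most $1+(\rho+o(1))h^2$ as $S+E\to0$.

Let $Z_k$ belong to a run of Lemma 2.6. There are $\epsilon\in(0,1)$ and an odd $K_1$ such that, for odd $k\ge K_1$, this norm is at most $1+(1+2\iota)/k$ throughout the ball of radius $\epsilon$ about $Z_k$. As long as another run stays in these balls, its distance from $Z_k$ grows by at most this factor in two steps. The product of the factors over the odd indices up to $k$ is $O(k^{1/2+\iota})$. Moreover, $Z_{K_1}$ is a $C^1$ function of the starting point.

It follows that a run which starts within $ck^{-1/2-\iota}$ of the given one is within $\epsilon$ of $Z_k$ at the odd index $k\ge K_1$. By (2.11), such a run has

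$$\Delta_k\ge c\,k^{-1/(\kappa-1)}. \tag{2.14}$$

By monotonicity, this conclusion holds for every $k\ge1$ after $c$ is decreased.

Next, let $\mathcal D$ be a small closed ball in the hyperplane $v_L^\perp$, centered at a small positive multiple of $v_\mu$. Define $x(t,y)$ by

$$g(x(t,y))=y+t\,(y^Tv_\mu)\,v_L,\qquad t\in I,\ y\in\mathcal D.$$

We choose $\mathcal D$ so that these points lie in the given ball and every curve $x(\cdot,y)$ satisfies (2.10). The map $(t,y)\mapsto x(t,y)$ is then a diffeomorphism onto its image, with Jacobian bounded away from zero.

Let $\mathcal D_j$ be the set of $y$ such that, for every $k$, the set of $t\in I$ with $\Delta_k\ge j^{-1}k^{-1/(\kappa-1)}$ has measure at least $j^{-1}k^{-1/2-\iota}$. These sets are measurable. By Lemma 2.6 and (2.14), their union over the positive integers $j$ is $\mathcal D$. So one of them has positive measure, and Fubini's theorem gives (2.13).

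Finally, take $k=\lfloor(c/(2\varepsilon))^{\kappa-1}\rfloor$. Then

$$\mathbb E\,N(\varepsilon)\ge k\Pr(\Delta_k>\varepsilon)\ge c\,k^{1/2-\iota}.$$

Since $\iota$ is arbitrary, the last assertion follows. □

If finitely many errors may depend on $x_1$, a slow run can be reached from a prescribed starting point. We use the following theorem of Akaike [11]; see also [12]. Apply steepest descent with exact line searches to $x^TAx/2$. Suppose that $g_1$ has nonzero projections on the eigenspaces of $L$ and $\mu$, and let $v_L$ and $v_\mu$ be these projections, normalized. Then $g_{2j+1}/\|g_{2j+1}\|$ converges to $(\xi v_L+v_\mu)/\sqrt{1+\xi^2}$ for some $\xi\in(0,\infty)$.

**Theorem 2.8.** *Suppose that Assumption 2.2 holds and $\delta<1/2$. Let $\bar\eta>0$, and let $z$ have nonzero projections on the eigenspaces of $L$ and $\mu$. For every sufficiently small $\epsilon>0$, there is a run of Method 2.1 from $x_1=x^*+\epsilon z$ that satisfies (1.5)–(1.7), $|s_k|\le\bar\eta$, $s_k\to0$ and (2.11). If $f$ is quadratic, this holds for every $\epsilon>0$.*

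*Proof.* We may assume that $\bar\eta\le\eta_0$. Apply Akaike's theorem with $g_1=Az$ to obtain $v_L$, $v_\mu$ and $\xi$. Take $I$ and $\eta$ from Lemma 2.6.

Consider steepest descent on $x^TAx/2$ in the plane of $v_L$ and $v_\mu$. A step with a small error $s$ changes the gradient direction $(\pm t,1)$, $t>0$, into $(\mp\varphi(t,s),1)$, where

$$\varphi(t,s)=t\,\frac{\alpha L-1}{1-\alpha\mu},\qquad\alpha=(1+s)\frac{1+t^2}{Lt^2+\mu}.$$

We have $\varphi(t,0)=1/t$ and $\partial\varphi/\partial s>0$. For small $s<0$, two steps with errors $(s,0)$ therefore increase $t$, and two steps with errors $(0,s)$ decrease it. On a compact range of $t$, two steps can thus multiply $t$ by any factor sufficiently close to $1$. Their errors lie in $[-\bar\eta,0]$ and depend continuously on $t$ and on the factor.

We use the factor $(t/\xi)^{1/M}$ in each of $M$ pairs of steps, with $M$ large. This takes the direction $(\xi,1)$ to any direction $(t,1)$, $t\in I$, with errors that are continuous in $t$.

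Now precede these $2M$ steps by $2j$ exact steps. All the errors are nonpositive, so Method 2.1 coincides with steepest descent during these steps, and its next direction is again the negative gradient. Choose $j$ large and then $\epsilon$ small. By Akaike's theorem and (2.2), the points reached for $f$ form a continuous curve $x(t)$ satisfying (2.10). We apply Lemma 2.6 to this curve, with subsequent errors $\min\{\eta,\bar\eta\}k^{-2}$. A fixed shift of the index does not affect (2.11).

For a quadratic, the method and (1.5)–(1.7) are invariant under scaling about $x^*$, which removes the restriction on $\epsilon$. □

## 3. Discussions of the Method 2.1 and Upper Bounds

We first show that the exponent in (2.11) is exact, and that the condition $a>1$ in Theorem 2.7 cannot be relaxed to any $a<1$. The proof starts from a recursion for $\|p_k\|^2$ that goes back to [3] and is also used in [5].

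**Theorem 3.1.** *Suppose that Assumption 2.2 holds. Consider a run of Method 2.1 that converges to $x^*$ and satisfies either (1.5), (1.6) or (1.7), with any constants in $(0,1)$.*

(i) *We have $\Delta_k=O(k^{-1/(\kappa-1)})$.*

(ii) *If every positive error satisfies $s_k\ge\eta k^{-a}$, where $\eta>0$ and $0\le a<1$, then $\Delta_k\le C\exp(-ck^{1-a})$.*

*The constants are uniform over runs that remain in a sufficiently small neighborhood of $x^*$.*

*Proof.* We may assume that the run is infinite. After discarding finitely many iterations, we may also assume that it stays near $x^*$. On a ball about $x^*$ containing $x_k$ and $x_{k+1}$, the eigenvalues of the Hessian lie between $\mu_k=\mu-C\sqrt{\Delta_k}>0$ and $L_k=L+C\sqrt{\Delta_k}$. Put

$$\kappa_k=L_k/\mu_k,\qquad D_k=\Delta_k-\Delta_{k+1},\qquad W_k=2L_k\|p_k\|^2\Delta_k,\qquad\omega_k=2L_k\|p_k\|^2D_k.$$

Either line search gives $s_k\ge-\sigma$, where $\sigma$ stands for $\sigma_1$ in the case of (1.7). So $\bar\alpha_k\|p_k\|^2\ge(1-\sigma)/L_1$. After decreasing $\delta$ if necessary, we have $D_k\ge\delta\bar\alpha_k$ in both cases.

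For $0\le\alpha\le\bar\alpha_k$, the derivative of $f(x_k+\alpha p_k)$ is at most $\min\{-1+L_k\|p_k\|^2\alpha,\ s_k\}$. Integration gives

$$D_k\ge\frac{(1+s_k)^2}{2L_k\|p_k\|^2}-s_k\bar\alpha_k.$$

If $s_k\le0$, then $\omega_k\ge(1-\sigma)^2$ and $\theta_k=0$. If $s_k>0$, then $\omega_k\ge\delta(1+s_k)/(\delta+s_k)$ and $1-\theta_k^2\ge s_k/(1+s_k)$. In both cases,

$$\omega_k\ge\omega_*:=\min\{\delta,(1-\sigma)^2\},\qquad1-\omega_k\le(1-\theta_k^2)/\delta. \tag{3.1}$$

By (2.1), the component of $p_{k+1}$ orthogonal to $g_{k+1}$ is $-\theta_k$ times that of $p_k$. So $\|p_{k+1}\|^2\le\|g_{k+1}\|^{-2}+\theta_k^2\|p_k\|^2$. Since $\|g_{k+1}\|^2\ge2\mu_k\Delta_{k+1}$ and $L_{k+1}\le L_k$, we get

$$W_{k+1}\le\kappa_k+\theta_k^2(W_k-\omega_k). \tag{3.2}$$

Let $M=\max\{W_1,\kappa_1(1+1/\delta)\}$. If $W_k-\omega_k\le\kappa_k/\delta$, then $W_{k+1}\le M$. Otherwise, (3.1) and (3.2) give $W_{k+1}\le W_k+(\kappa_k-1)\omega_k$.

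Define $V_1=1$ and $V_{k+1}=V_k\big(1+(\kappa_k-1)\omega_k/W_k\big)$. By induction, $W_k\le MV_k$. Hence $V_{k+1}-V_k\ge(\kappa-1)\omega_*/M$, and $V_k\ge ck$. On the other hand, $\omega_k/W_k=D_k/\Delta_k$, so

$$\log V_k\le\sum_{j<k}(\kappa_j-1)\frac{D_j}{\Delta_j}\le(\kappa-1)\log\frac{\Delta_1}{\Delta_k}+C\sum_{j<k}\frac{D_j}{\sqrt{\Delta_j}}.$$

The last sum is at most $2\sqrt{\Delta_1}$. This proves (i).

In case (ii), a shift of the index only changes $\eta$. From (3.2), we have $W_{k+1}\le\kappa_1+W_k/(1+\eta k^{-a})$, and induction gives $W_k\le Ck^a$. Therefore $\Delta_{k+1}\le(1-ck^{-a})\Delta_k$, which proves (ii).

If no iterations were discarded, then $W_1\le\kappa_1$, and the constants do not depend on the run. □

The constants in Section 2 depend on $f$. The next result shows that the slow behavior can occur from the first iterations on.

**Theorem 3.2.** *There is an absolute constant $c>0$ with the following property. For every $\kappa\ge2$, the function $f(x)=\frac12x^T\mathrm{diag}(\kappa,1)x$ has a starting point $x_1\neq0$ such that, for each $N\ge1$,*

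$$\Delta_N\ge(c/N)^{1/(\kappa-1)}\Delta_1$$

*for every run of Method 2.1 from $x_1$ whose first $N$ errors are positive and sufficiently small, depending on $N$, $\kappa$ and $u$.*

*Proof.* By continuity, it is enough to prove the bound for the limiting iteration with $2c$ in place of $c$. Take $t_1\in\mathcal P$. By Lemma 2.4(i), $R_1$ is bounded below independently of $\kappa$, and all the constants below are absolute.

From (2.6), we first get $R_k^2\ge Y_k\ge ck$ for $k\ge2$. Substituting this into (2.6), we get $Y_k\ge\rho k-C\log k$. Together these give

$$\frac\rho{R_k^2}\le\frac1k+\frac{C\log(k+1)}{k^2}\qquad(k\ge1).$$

By (2.4), $\Delta_k=B_k^2(\kappa+t_k^2)/(2\kappa)$, and so

$$\frac{\Delta_k}{\Delta_{k+1}}=1+\frac{\kappa}{R_k^2(\kappa-t_kt_{k+1})^2}.$$

Since $t_kt_{k+1}/\kappa\le\min\{1/2,R_k^{-2}\}$, it follows that

$$(\kappa-1)\log\frac{\Delta_k}{\Delta_{k+1}}\le\frac\rho{R_k^2}\Big(1+\frac6{R_k^2}\Big)\le\frac1k+\frac{C\log(k+1)}{k^2}.$$

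Summation gives $(\Delta_1/\Delta_N)^{\kappa-1}\le CN$. □

**Discussion 3.1** By Theorem 3.2, halving the error can take at least a fixed multiple of $2^\kappa$ iterations. Until the error is halved, $\|g_k\|^2\ge2\mu\Delta_k>L\Delta_1/\kappa$. We rescale the example and take $\kappa=L\Delta_1/\varepsilon^2\ge2$. For $\delta<1/2$, reaching $\|g_k\|\le\varepsilon$ can then take $c\,2^{L\Delta_1/\varepsilon^2}$ iterations. So the convergence theorem of [5] admits no iteration bound that is polynomial in $L\Delta_1/\varepsilon^2$, even for convex quadratics in two variables.

**Discussion 3.2** The proofs of Lemmas 2.5 and 2.6 and of Theorems 2.7 and 3.2 use $s_k>0$ only to select the first value of $\theta_k$ in (2.1). They remain valid for $s_k=0$ and $\theta_k=1$. Hence these results also hold for $\beta_k=-\beta_k^{FR}$ with exact line searches, which is the lower endpoint of the globally convergent class in [2].

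**Discussion 3.3** The variant with three weights in [5, Discussion 3.3] also has the form (2.1), but with $0\le\theta_k<1/4$. Then (3.2) shows that $W_k$ is bounded, while $\omega_k\ge\omega_*$ still holds. Under the hypotheses of Theorem 3.1, that variant therefore converges linearly, although [5] states the same convergence result for both methods.

**Discussion 3.4** Theorem 2.7 concerns errors that are fixed in advance. The large expectation comes from the polynomial tail in (2.13), and we do not claim that most starting points are slow. We have not determined the exact exponent of the expectation between $(\kappa-1)/2$ and $\kappa-1$, nor the behavior at $a=1$.

## References

1. R. Fletcher and C.M. Reeves, *Function minimization by conjugate gradients*, Computer Journal, **7** (1964), 149-154.
2. J.C. Gilbert and J. Nocedal, *Global convergence properties of conjugate gradient methods for optimization*, SIAM Journal on Optimization, **2** (1992), 21-42.
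3. Y.H. Dai and Y. Yuan, *A nonlinear conjugate gradient method with a strong global convergence property*, SIAM Journal on Optimization, **10** (1999), 177-182.
4. Y.H. Dai and Y. Yuan, *An efficient hybrid conjugate gradient method for unconstrained optimization*, Annals of Operations Research, **103** (2001), 33-47.
5. A. Chu, Y. Su and S. Du, *A nonlinear conjugate gradient method and its global convergence analysis*, Journal of Applied Mathematics & Informatics, **34** (2016), 157-165.
6. M.J.D. Powell, *Some convergence properties of the conjugate gradient method*, Mathematical Programming, **11** (1976), 42-49.
7. M.J.D. Powell, *Restart procedures for the conjugate gradient method*, Mathematical Programming, **12** (1977), 241-254.
8. S. Das Gupta, R.M. Freund, X.A. Sun and A. Taylor, *Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses*, arXiv:2301.01530.
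9. S.M. Alsulami, P. Nevai, J. Szabados and W. Van Assche, *A family of nonlinear difference equations: existence, uniqueness, and asymptotic behavior of positive solutions*, Journal of Approximation Theory, **193** (2015), 39-55.
10. T. Ważewski, *Sur un principe topologique de l'examen de l'allure asymptotique des intégrales des équations différentielles ordinaires*, Annales de la Société Polonaise de Mathématique, **20** (1947), 279-313.
11. H. Akaike, *On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method*, Annals of the Institute of Statistical Mathematics, **11** (1959), 1-16.
12. J. Nocedal, A. Sartenaer and C. Zhu, *On the behavior of the gradient norm in the steepest descent method*, Computational Optimization and Applications, **22** (2002), 5-35.
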